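# A SHORT PROOF OF THE RISK BOUNDS FOR WAVELET EMPIRICAL BAYES ESTIMATION OF A LOCATION PARAMETER, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pensky (2002) stated bounds for the posterior and the prior risks of a thresholded wavelet empirical Bayes (EB) estimator of a location parameter. There the noise density $q$ is such that $(1+|x|)q(x)$ and the logarithmic derivative of the Fourier transform of $q$ are bounded. A short proof is given in the same setting, based on one exponential inequality and two deterministic estimates. The posterior rate is obtained wherever the marginal density is positive and both parts of the Bayes ratio are locally smooth, for truncation levels that tend to infinity and do not exceed the sample size. The theorem on the prior risk is shown to be false as printed. Under its hypotheses (piecewise smoothness, a moment of order $2K>2$ for the prior and of order $\lambda>1$ for the observation), its conclusion is proved to hold exactly when the tail probabilities of the noise are $O(t^{-2K})$. In that case another truncation level gives a faster rate.

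*Key words and phrases:* Empirical Bayes estimation, wavelet thresholding, ratio estimator, posterior and prior risks.

## 1. Introduction

Wavelet thresholding adapts to the local smoothness of a function. Pensky (2002) brought this property to empirical Bayes (EB) estimation of a location parameter. The purpose of the present paper is to derive the risk bounds for her estimator by a much shorter argument.

Let $(X,\Theta),(X_1,\Theta_1),\dots,(X_n,\Theta_n)$ be independent pairs with density $q(x-\theta)g(\theta)$, where the density $q$ is known and the prior density $g$ is not. The problem is to estimate $\Theta$ from $X=y$ and $X_1,\dots,X_n$. Put

$$f_i(y)=\int (y-\theta)^i q(y-\theta)g(\theta)\,d\theta,\qquad i=0,1. \tag{1.1}$$

Then $p=f_0$ is the density of $X$. Where $p(y)>0$, the Bayes estimator under squared loss is

$$\beta(y)=y-\mu(y),\qquad \mu(y)=f_1(y)/f_0(y). \tag{1.2}$$

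The posterior and the prior risks of an EB estimator $\hat\beta_n$, in excess of those of $\beta$, are

$$R_n(y)=\boldsymbol E\big(\hat\beta_n(y)-\beta(y)\big)^2,\qquad R_n=\int R_n(y)p(y)\,dy. \tag{1.3}$$

A classical approach is to estimate the two parts of a Bayes ratio separately and to truncate the quotient (Singh (1979)). Pensky (2000) used Meyer-type wavelets for the location problem. Pensky (2002) used compactly supported ones; her Theorem 1 bounds $R_n(y)$, and her Theorem 2 bounds $R_n$ when the $f_i$ are piecewise smooth. Later, Benhaddou and Pensky (2013) bounded the posterior risk of a different estimator, which solves a linear system and selects the resolution level by Lepski's method. We know of no other proof of the two theorems of 2002.

We prove the first theorem under its own assumptions, two of which were left tacit. The second cannot be proved as printed, since its hypotheses allow $R_n=\infty$ for all $n$ (Example 2). We therefore prove it in every case in which it is true, by giving a necessary and sufficient tail condition. This condition is weaker than an integrability property already used in the original proof.

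Two of our devices are borrowed. Treating thresholding deterministically, on an event where the noise is below the threshold, goes back to Donoho *et al.* (1995, 1997) and Delyon and Juditsky (1996). Giné and Nickl (2009, Theorem 8) sum the resulting levelwise bounds for a globally smooth density, and Lemma 2 is a local form of that argument. Discarding large values of the observation is customary in EB theory (see, for example, Shen and Wu (2022)). We combine these with an elementary inequality, Lemma 3, which replaces the moment inequalities of Singh's type. As a result, no moment of the error in estimating $f_i$ has to be evaluated.

## 2. Construction of the estimator

This section recalls the estimator of Pensky (2002). Write $\tilde f(\omega)=\int e^{-\mathrm i\omega x}f(x)\,dx$, and let $\|f\|_c$ be the supremum norm and $\|f\|_s$ the $L^s$ norm. We assume throughout that

**C1.** $\|(1+|x|)q(x)\|_c<\infty$;

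**C2.** $\tilde q$ is differentiable and $|\tilde q'|\le C_q|\tilde q|$. We put $Q=\max(C_q,1)$.

Let $\varphi$ and $\psi$ be a real orthonormal scaling function and wavelet, supported in $[-A,A]$ and $[-B,B]$. They have $\varrho>2$ continuous derivatives, and $\int x^k\psi(x)\,dx=0$ for $0\le k\le\varrho$. Put $\varphi_{m,k}(x)=2^{m/2}\varphi(2^mx-k)$, define $\psi_{j,k}$ likewise, and let

$$a^{(i)}_{m,k}=\int f_i\varphi_{m,k},\qquad b^{(i)}_{j,k}=\int f_i\psi_{j,k}.$$

Let $\kappa=\mathrm i\tilde q'/\tilde q$, with $\kappa=0$ where $\tilde q=0$, so that $|\kappa|\le Q$. For a basis function $w$, let $V_0w=w$, and let $V_1w$ be the real function with Fourier transform $\kappa(-\omega)\tilde w(\omega)$. The empirical coefficients are

$$\hat a^{(i)}_{m,k}=\frac1n\sum_{l=1}^n (V_i\varphi_{m,k})(X_l),\qquad \hat b^{(i)}_{j,k}=\frac1n\sum_{l=1}^n (V_i\psi_{j,k})(X_l), \tag{2.1}$$

and $f_i$ is estimated by

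$$\hat f_i=\sum_k \hat a^{(i)}_{m,k}\varphi_{m,k}+\sum_{j=m}^{J}\sum_k \hat b^{(i)}_{j,k}\,I\big(|\hat b^{(i)}_{j,k}|>\delta_n\big)\,\psi_{j,k}. \tag{2.2}$$

Here

$$\delta_n=\delta_0\sqrt{\ln n/n},\qquad m=m_0\log_2\ln n,\qquad J=-2\log_2\delta_n, \tag{2.3}$$

with $m$ and $J$ rounded to integers. The constant $m_0\ge0$ is fixed, and

$$\delta_0>16\big(Q^2\|q\|_c+Q\|\tilde\psi\|_1\big). \tag{2.4}$$

Finally, let $\hat\mu(y)$ be the point of $[-L_n,L_n]$ nearest to $\hat f_1(y)/\hat f_0(y)$. If $\hat f_0(y)=0$, any convention with values in this interval may be used. The EB estimator is

$$\hat\beta_n(y)=y-\hat\mu(y). \tag{2.5}$$

## 3. The risks of the estimator

Conditions C1, C2, (2.3) and (2.4) are in force in every statement below. The proofs are collected in Section 6. For integers $t_0,t_1\ge1$, put

$$\tau_i=\min(t_i,\varrho+1),\qquad \varepsilon_i=(n^{-1}\ln n)^{\tau_i/(2\tau_i+1)},$$

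$$\Delta_i(y)=|\hat f_i(y)-f_i(y)|,\qquad D(y)=|\hat\beta_n(y)-\beta(y)|=|\hat\mu(y)-\mu(y)|.$$

The letter $C$ denotes constants independent of $n$, $y$ and the radius $d$ below.

Call a basis function *active at $y$* if it does not vanish at $y$. Let $\Omega_y$ be the event that, for $i=0,1$, every empirical coefficient in (2.2) whose basis function is active at $y$ lies within $\delta_n/2$ of the true coefficient.

**LEMMA 1.** *For all sufficiently large $n$, $\ \sup_y P(\Omega_y^c)\le n^{-3}$.*

**LEMMA 2.** *Let $0<d\le1$, and let $f_i$ have a continuous derivative of order $\tau_i$, bounded by $M$, on $(y-d,y+d)$. Then on $\Omega_y$*

$$\Delta_i(y)\le C\varepsilon_i\,d^{-1/2}, \tag{3.1}$$

*where $C$ may depend on $M$.*

**LEMMA 3.** *If $p(y)>0$ and $|\mu(y)|\le L_n$, then, at the point $y$,*

$$D\le 2L_n,\qquad pD\le\Delta_1+(|\mu|+D)\Delta_0. \tag{3.2}$$

**THEOREM 1.** *Let $p(y)>0$, and let $f_i$ be $t_i$ times continuously differentiable in a neighborhood of $y$, $i=0,1$. Suppose that $|\mu(y)|\le L_n\le n$ for all large $n$. Then, with $\tau=\min(\tau_0,\tau_1)$,*

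$$R_n(y)=O\big([n^{-1}\ln n]^{2\tau/(2\tau+1)}\big). \tag{3.3}$$

**THEOREM 2.** *Suppose that, outside a finite set $\{x_1,\dots,x_N\}$, the function $f_i$ has a continuous and bounded derivative of order $\tau_i$, $i=0,1$. Suppose also that $\int|x|^\lambda p(x)\,dx<\infty$ for some $\lambda>0$. Fix $K>1$ and $0<\gamma\le\lambda/(\lambda+1)$, and take*

$$L_n=\min\big(\varepsilon_0^{-\gamma/(2K)},\ \varepsilon_1^{-\gamma/(2K-\gamma)}\big). \tag{3.4}$$

*Then $R_n=O(L_n^{2-2K})$ if and only if*

$$P(|\mu(X)|>t)=O(t^{-2K}),\qquad t\to\infty. \tag{3.5}$$

The choice $\gamma=(\lambda-1)/\lambda$ gives the truncation level and the rate of Pensky's Theorem 2.

**COROLLARY 1.** *In the setting of Theorem 2, let $\lambda>1$ and $\int|\theta|^{2K}g(\theta)\,d\theta<\infty$. Put*

$$T=2K\lambda\tau_1\,[2K\lambda-\lambda+1-2(\lambda-1)\tau_1]^{-1},$$

*with $T=\infty$ if the bracket is not positive, and take*

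$$L_n=\begin{cases}\varepsilon_0^{-(\lambda-1)/(2K\lambda)},&\tau_0\le T,\\[2pt] \varepsilon_1^{-(\lambda-1)/(2K\lambda-\lambda+1)},&\tau_0>T.\end{cases} \tag{3.6}$$

*Then the bound*

$$R_n=\begin{cases}O\big(\varepsilon_0^{(K-1)(\lambda-1)/(K\lambda)}\big),&\tau_0\le T,\\[2pt] O\big(\varepsilon_1^{2(K-1)(\lambda-1)/(2K\lambda-\lambda+1)}\big),&\tau_0>T,\end{cases} \tag{3.7}$$

*holds if and only if*

$$\int_{|x|>t}q(x)\,dx=O(t^{-2K}),\qquad t\to\infty. \tag{3.8}$$

*In particular, it holds whenever $\lambda\ge2K$.*

*Remark 1.* Pensky's Theorem 1 assumes $L_n\varepsilon_0^2\to0$, which implies $L_n=o(n)$. Its proof tacitly uses $p(y)>0$ and $L_n\ge|\mu(y)|$ for large $n$. Theorem 1 above therefore contains it.

*Remark 2.* Pensky's Theorem 2 asserts (3.7) without (3.8). Its proof relies on $\int|\mu|^{2K}p<\infty$, formula (6.29) there, which implies our (3.5). That formula is deduced from the moment condition on $g$, but this condition controls $\beta(y)$ and not $\mu(y)=y-\beta(y)$. The case of a nonpositive bracket in $T$ is not discussed in that paper. Reading it as $T=\infty$ is what its final estimate (6.34) gives and what its Corollary 1 requires.

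## 4. Examples

*Example 1. The exponential distribution.* Let $q(x)=e^{-x}I(x\ge0)$. Then $\tilde q(\omega)=(1+\mathrm i\omega)^{-1}$, and C1 and C2 hold. Suppose that $g$ has a finite absolute moment of order $\lambda>0$. Suppose also that, off a finite set, $g$ and its first $\varrho$ derivatives are continuous and bounded.

Off that set $f_0'=g-f_0$ and $f_1'=f_0-f_1$, so we may take $\tau_0=\tau_1=\tau=\varrho+1$. Since $\mu(X)=\boldsymbol E(X-\Theta\mid X)$ and $q$ has all moments, Jensen's inequality gives (3.5) for every $K>1$. Theorem 2 with $\gamma=\lambda/(\lambda+1)$ yields

$$R_n=O\Big([n^{-1}\ln n]^{\frac{\tau}{2\tau+1}\cdot\frac{K-1}{K}\cdot\frac{\lambda}{\lambda+1}}\Big).$$

No moment of order $2K$ is required of the prior.

*Example 2. The Linnik distribution.* Let $W$ be standard exponential, and let $S$ be independent of $W$ with the stable characteristic function $\exp(-|\omega|^{3/2})$. Let $q$ be the density of $W^{2/3}S$, so that

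$$\tilde q(\omega)=(1+|\omega|^{3/2})^{-1}.$$

Then $|\tilde q'/\tilde q|\le3/2$, which is C2. Both $\tilde q$ and $\tilde q'$ are integrable, which gives C1.

Let $g$ be uniform on $[-1,1]$. As $|\omega\tilde g(\omega)|\le1$, the functions $\omega\tilde f_0=\omega\tilde q\tilde g$ and $\omega\tilde f_1=\mathrm i\omega\tilde q'\tilde g$ are integrable. Hence $f_0$ and $f_1$ have bounded continuous first derivatives. The variable $S$, and with it $X$, has finite absolute moments of all orders below $3/2$ and an infinite second moment.

Thus all hypotheses of Pensky's Theorem 2 hold, with $t_0=t_1=1$, $\lambda=5/4$ and any $K>1$. However, $|\beta(y)|\le1$ and $|\hat\beta_n(y)|\ge|y|-L_n$. For every $n$ and every finite $L_n$, therefore,

$$R_n\ge\int_{|y|>L_n+1}(|y|-L_n-1)^2p(y)\,dy=\infty.$$

## 5. Discussion

The original proof has six lemmas. It splits $\hat f_i-f_i$ into six terms and bounds the second and fourth moments of each, using moments of the empirical coefficients up to order eight. It then estimates all six terms again, in integrated form, near the singular points. Finally, it passes to the ratio by two different moment inequalities, one with a fractional exponent.

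Three observations remove these steps.

1. The truncation bounds the loss, so nothing needs to be known about $\hat f_i$ outside $\Omega_y$.
2. The factor $d^{-1/2}$ in (3.1) is locally integrable in the distance $d$ to a singular point, so these points need no separate analysis.
3. Inequality (3.2) is linear in the errors and serves both theorems. For the prior risk, its factor $p$ is exactly the weight in (1.3), so one never divides by a small density.

Inserting the later thresholding bounds into the original proof would not have the same effect. The singular points and the ratio inequalities would remain, and the latter lose information. In the posterior risk they leave a term of order $L_n^2\varepsilon_0^4$, which the assumption $L_n\varepsilon_0^2\to0$ does not reduce to the order (3.3). In the prior risk, the argument given here raises the exponent $\gamma$ from $(\lambda-1)/\lambda$ to $\lambda/(\lambda+1)$. We do not claim that the latter is optimal.

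## 6. Appendix

Apart from standard facts on Fourier transforms and orthonormal wavelets, the only tool is Bernstein's inequality (see Bennett (1962)). If $Y_1,\dots,Y_n$ are i.i.d. with mean zero, variance at most $\sigma^2$ and $|Y_l|\le b$, then for $z>0$

$$P\Big(\Big|n^{-1}\sum_{l}Y_l\Big|>z\Big)\le2\exp\Big(-\frac{nz^2}{2\sigma^2+2bz/3}\Big). \tag{6.1}$$

**PROOF OF LEMMA 1.** By C1 and C2, the functions $q$ and $xq(x)$ are bounded and square integrable, with transforms $\tilde q$ and $\mathrm i\tilde q'$. Hence $f_0$ and $f_1$ are bounded and square integrable, and $\tilde f_1=\kappa\tilde p$. Let $w$ be a basis function and $v=V_iw$. Parseval's identity gives

$$\boldsymbol Ev(X)=\int f_iw,\qquad \boldsymbol Ev(X)^2\le\|q\|_c\|v\|_2^2\le Q^2\|q\|_c,$$

and Fourier inversion gives $\|v\|_c\le Q\|\tilde w\|_1/(2\pi)$.

For $w=\psi_{j,k}$ with $j\le J$ we have $\|\tilde w\|_1=2^{j/2}\|\tilde\psi\|_1$ and $2^{j/2}\delta_n\le\sqrt2$, so $\delta_n\|v\|_c\le Q\|\tilde\psi\|_1$. The last bound also holds for $w=\varphi_{m,k}$ when $n$ is large, because $2^{m/2}\delta_n\to0$.

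Apply (6.1) with $b=2\|v\|_c$ and $z=\delta_n/2$. The numerator in the exponent equals $\delta_0^2\ln n/4$, and by (2.4) the denominator is at most $\delta_0/8$. So each empirical coefficient errs by more than $\delta_n/2$ with probability at most $2n^{-2\delta_0}$.

Orthonormality gives $\sum_k|\tilde\psi(\omega+2\pi k)|^2=1$ almost everywhere. Thus $|\tilde\psi|\le1$ and $\|\tilde\psi\|_1\ge\|\tilde\psi\|_2^2=2\pi$, and (2.4) forces $\delta_0>2$. At most $2A+1$ scaling functions, and at most $2B+1$ wavelets on each level, are active at $y$. The event $\Omega_y$ therefore involves at most $C\ln n$ coefficients, and the union bound finishes the proof. ∎

**PROOF OF LEMMA 2.** We drop the index $i$. Let $\psi_{j,k}$ be active at $y$, and let $e_{j,k}$ be the difference between its coefficients in $\hat f$ and in $f$. On $\Omega_y$,

$$|e_{j,k}|\le C\min(\delta_n,|b_{j,k}|),\qquad j\ge m. \tag{6.2}$$

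Indeed, there are three cases.

- If $j\le J$ and the coefficient is kept, then $|e_{j,k}|\le\delta_n/2<|b_{j,k}|$.
- If $j\le J$ and it is discarded, then $|e_{j,k}|=|b_{j,k}|\le3\delta_n/2$.
- If $j>J$, then $|e_{j,k}|=|b_{j,k}|\le2^{-j/2}\|f\|_c\|\psi\|_1\le C\delta_n$.

The support of $\psi_{j,k}$ lies within $2^{1-j}B$ of $y$, and $\psi_{j,k}$ is orthogonal to polynomials of degree $\tau-1\le\varrho$. Subtracting from $f$ its Taylor polynomial of that degree at $y$, we get

$$|b_{j,k}|\le C2^{-j(\tau+1/2)}\qquad\text{if } 2^j>2B/d. \tag{6.3}$$

The same estimate at neighboring points shows that the wavelet series of $f$ converges uniformly near $y$. It converges to $f$ in $L^2$, so by continuity its sum at $y$ is $f(y)$.

Take $h=d\varepsilon^{1/\tau}\le d$. Each level has a bounded number of active functions, each at most $C2^{j/2}$ in absolute value. Hence (6.2) and (6.3) give, on $\Omega_y$,

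$$\Delta(y)\le C\Big(2^{m/2}\delta_n+\sum_{2^j\le2B/h}2^{j/2}\delta_n+\sum_{2^j>2B/h}2^{-j\tau}\Big)\le C\big(2^{m/2}\delta_n+\delta_nh^{-1/2}+h^\tau\big).$$

The first term is $O(\varepsilon)$, since $2^m\le2(\ln n)^{m_0}$. The second equals $\delta_0\varepsilon d^{-1/2}$, and the third is at most $\varepsilon$. ∎

**PROOF OF LEMMA 3.** Both $\mu$ and $\hat\mu$ lie in $[-L_n,L_n]$, so $D\le2L_n$. Moving $\hat f_1/\hat f_0$ to the nearest point of this interval cannot increase its distance from $\mu$. Since $f_1=\mu f_0$, it follows that

$$|\hat f_0|\,D\le|\hat f_1-\mu\hat f_0|\le\Delta_1+|\mu|\Delta_0,$$

and this is also true when $\hat f_0=0$. Now use $p\le|\hat f_0|+\Delta_0$. ∎

**PROOF OF THEOREM 1.** Apply Lemma 2 with a fixed small $d$. On $\Omega_y$ we have $\Delta_i\le C\varepsilon_i$, and in particular $\Delta_0\le p(y)/2$ for large $n$. Then (3.2) gives

$$D\le2(\Delta_1+|\mu|\Delta_0)/p(y)=O(\varepsilon_0+\varepsilon_1).$$

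Off $\Omega_y$ we have $D\le2n$. By Lemma 1, $R_n(y)\le O(\varepsilon_0^2+\varepsilon_1^2)+4n^{-1}$, which is (3.3). ∎

**PROOF OF THEOREM 2.** Write $L=L_n\ge1$. By (3.4),

$$\varepsilon_0\le L^{-2K/\gamma},\qquad \varepsilon_1\le L^{1-2K/\gamma}. \tag{6.4}$$

Assume (3.5). Put $a=L^{2K/\lambda}\ge1$, and split the integral $R_n$ over $\{p>0\}$ into three regions.

(i) *$|\mu(y)|\le L$ and $|y|\le a$.* Let $d(y)=\min(1,|y-x_1|,\dots,|y-x_N|)$. On $\Omega_y$, Lemmas 3 and 2 and (6.4) give

$$pD^2\le2L(\Delta_1+3L\Delta_0)\le CL^{2-2K/\gamma}\,d(y)^{-1/2}.$$

Off $\Omega_y$ we use $D\le2L$ and Lemma 1. Since $\int_{-a}^a d(y)^{-1/2}dy\le2a+4N\sqrt a\le Ca$, the region contributes at most

$$CL^{2-2K/\gamma+2K/\lambda}+4L^2n^{-3}.$$

This is $O(L^{2-2K})$, because $1/\gamma-1/\lambda\ge1$ and $n^{-3}\le\varepsilon_0\le L^{-2K}$.

(ii) *$|\mu(y)|\le L$ and $|y|>a$.* By Markov's inequality, the contribution is at most

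$$4L^2P(|X|>a)\le CL^2a^{-\lambda}=CL^{2-2K}.$$

(iii) *$|\mu(y)|>L$.* Here $D\le2|\mu|$. By (3.5) and $K>1$, the contribution is at most

$$4L^2P(|\mu(X)|>L)+8\int_L^\infty t\,P(|\mu(X)|>t)\,dt=O(L^{2-2K}).$$

Hence $R_n=O(L_n^{2-2K})$.

Conversely, $D\ge|\mu|-L_n$ always, so $R_n\ge L_n^2P(|\mu(X)|>2L_n)$. If $R_n=O(L_n^{2-2K})$, then (3.5) holds along the sequence $t=2L_n$. As $L_n\to\infty$ and $L_{n+1}/L_n\to1$, it holds for all $t$ by monotonicity. ∎

**PROOF OF COROLLARY 1.** Take $\gamma=(\lambda-1)/\lambda<\lambda/(\lambda+1)$. The two entries of (3.4) are then the two lines of (3.6). Comparing exponents, the first entry does not exceed the second exactly when

$$\tau_0\,[2K\lambda-\lambda+1-2(\lambda-1)\tau_1]\le2K\lambda\tau_1,$$

that is, when $\tau_0\le T$. So (3.6) coincides with (3.4), and (3.7) says that $R_n=O(L_n^{2-2K})$.

The variables $\mu(X)$ and $X-\Theta$ differ by $\Theta-\boldsymbol E(\Theta\mid X)$, which has a finite moment of order $2K$. Since $X-\Theta$ has density $q$, Markov's inequality shows that (3.5) and (3.8) are equivalent. If $\lambda\ge2K$, then $X-\Theta$ itself has a finite moment of order $2K$, and (3.8) holds. ∎
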